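# Exponential bounds for testing tree tensor network states on an unknown tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure state on $n$ sites is a tree tensor network state (TTNS) of bond dimension $r$ if its Schmidt rank is at most $r$ across every edge of a tree. When the tree is given, $O(nr^2/\varepsilon^2)$ copies suffice to test this at trace distance $\varepsilon$ with one-sided error. We ask instead whether a state is a TTNS on *some* tree, or a matrix product state in *some* ordering. With two-sided error, $O(nr^2\log(n/\varepsilon)/\varepsilon^2)$ copies suffice in all local dimensions. One-sided error can be exponentially more expensive. For every $\gamma\in(0,1)$ there is a $C$ such that $(2-\gamma)^n/\varepsilon^2$ copies are necessary when $n\ge C$, $r\ge Cn$ and $\varepsilon\le 1/(C\sqrt n)$, and the base $2$ is optimal. At any sufficiently small constant distance, $2^{\Omega(\min\{r,\sqrt n\})}$ copies are necessary for large $n$ and $r$. These lower bounds use some sites of dimension $O(r)$. We also bound the cost of a small nonzero completeness error, and the degree of the equations defining these sets of states.

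## 1 Introduction

A basic question about a many-body state is whether it has a succinct tensor network description. In quantum property testing one measures copies of an unknown pure state, and must accept if the state has a given property and reject if it is $\varepsilon$-far from every state that does. A test has *one-sided error* if it never rejects a state with the property. A rejection by such a test is a proof that no description of the desired kind exists.

For a fixed tree, much is known. Soleimanifar and Wright [SW22] tested matrix product states (MPS) of bond dimension $r$ with one-sided error using $O(nr^2/\varepsilon^2)$ copies. Lovitz and Lowe [LL24] extended this to tree tensor network states, and proved a nearly matching one-sided lower bound when $r\ge 2+\log n$. Wang [Wan26] showed that MPS testing needs $\Omega(nr^2/(\varepsilon^2\log^2(nr)))$ copies even with two-sided error, when $\Omega(\log n)\le r\le \exp(O(\sqrt n/\varepsilon))$. In this range, insisting on one-sided error costs almost nothing.

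Often the tree is not given. Choosing an ordering of the orbitals, for example, is part of the problem in quantum chemistry. Caro, McHugh and Strelchuk [CMS26] ask about recovering the graph of a tensor network, and about testing over classes of graphs. Cohen [Coh26] learns the tree of an exact TTNS under a gap promise. A classical search that sees only the spectra of chosen cuts can require exponentially many of them [TP26], but this does not limit measurements on copies of the state.

The closest testing problem that has been studied is whether a state is a product across some unknown cut. There $O(n/\varepsilon^2)$ copies suffice [HLM17], and $\Omega(n/\log n)$ are necessary [JM24]. One-sided error is again essentially free, since the algorithm of [BGW24] samples parity checks that a product cut never violates.

Does one-sided error remain free when the tree is unknown? The algebraic viewpoint of [LL24] gives a reason to ask. The optimal one-sided test is determined by the polynomials that vanish on the property. A fixed tree gives an irreducible variety cut out in degree $r+1$, whereas an unknown tree gives a union of up to $n^{n-2}$ such varieties. We show that passing to the union changes the two-sided upper bound by only a logarithmic factor, but can make the one-sided complexity exponential.

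### 1.1 Summary of results

Let $n\ge2$. For a tree $G$ with vertex set $[n]$, let $\mathsf{TTNS}(G,r)$ be the set of pure states in $\bigotimes_{v\in[n]}\mathcal H_v$ with Schmidt rank at most $r$ across each edge of $G$. For a set $\mathcal G$ of such trees, put
$$\mathsf{TTNS}(\mathcal G,r):=\bigcup_{G\in\mathcal G}\mathsf{TTNS}(G,r).$$
Throughout, $\mathcal G$ is any set of trees on $[n]$ that **contains all paths**. Examples are the paths themselves (MPS in an unknown ordering), the trees of degree at most three, and all trees. The upper bounds hold for all finite local dimensions. The lower bounds use qubits together with some sites of dimension $O(r)$. Arbitrary collective measurements are allowed.

**Copy complexity with one-sided error.** Our main result shows that, for linear bond dimension and small distance, testing every cut separately achieves the best possible exponential rate.

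**Theorem 1.1** (Unknown tree, one-sided error). *Consider testing $\mathsf{TTNS}(\mathcal G,r)$ at distance $\varepsilon$ with one-sided error.*

1. *$O(2^nn^2r^2/\varepsilon^2)$ copies suffice.*
2. *For every $\gamma\in(0,1)$ there is a $C$ such that, if $n\ge C$, $r\ge Cn$ and $\varepsilon\le 1/(C\sqrt n)$, then $(2-\gamma)^n/\varepsilon^2$ copies are necessary. This holds with two sites of dimension at most $Cr$ and $n-2$ qubits.*
3. *There is a universal $c>0$ such that, if $n,r\ge1/c$ and $\varepsilon\le c$, then $\Omega\big(2^{c\min\{n,\,r,\,\sqrt n/\varepsilon\}}/\varepsilon^2\big)$ copies are necessary.*

When $\mathcal G$ contains all trees, two sites of dimension greater than $r$ are unavoidable. Otherwise every state is a TTNS on a star.

**Copy complexity with two-sided error.** A test has *completeness error* $\theta$ if it rejects each state in the property with probability at most $\theta$.

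**Theorem 1.2** (Unknown tree, two-sided error). *For $\theta\in(0,1/3]$, the property $\mathsf{TTNS}(\mathcal G,r)$ can be tested with completeness error $\theta$ using*
$$O\!\left(\frac{nr^2\log(n/\varepsilon)+\log(1/\theta)}{\varepsilon^2}\right)$$
*copies. Conversely, there is a universal $C$ such that, if $n\ge C$, $r\ge Cn$, $\varepsilon\le1/(C\sqrt n)$ and $\theta\le1/C$, then $\Omega(\min\{\log(1/\theta),2^{n/2}\}/\varepsilon^2)$ copies are necessary.*

For example, take $r=\lceil\sqrt n\rceil$ and a small constant $\varepsilon$. Then $O(n^2\log n)$ copies suffice with two-sided error, while one-sided error requires $2^{\Omega(\sqrt n)}$. To our knowledge, no superpolynomial gap between the two error models was known for testing MPS or TTNS. Under the hypotheses of the converse, Theorem 1.2 also shows that the copy complexity is $\Theta(\log(1/\theta)/\varepsilon^2)$ whenever $nr^2\log(n/\varepsilon)\le\log(1/\theta)\le2^{n/2}$.

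**Rejecting with positive probability.** Let $D(\mathcal G,r)$ be the least $N$ such that, in all local dimensions, some $N$-copy test with one-sided error rejects every state outside the property with positive probability. Equivalently, it is the least degree in which polynomials cut out the property as a set. For a single tree, minors of order $r+1$ suffice (see [HPSS26] for the equations in that case).

**Theorem 1.3** (Degree of the equations). *For $n\ge4$ and $r\ge9$,*
$$2^{\min\{\lfloor n/2\rfloor-1,\ \lfloor (r-4)/5\rfloor\}}\ \le\ D(\mathcal G,r)\ \le\ (r+1)\min\{2^{n-1},(n+1)^{2r}\}.$$

For $r\le n$, this determines $\log D(\mathcal G,r)$ up to a factor $O(\log n)$.

### 1.2 Overview of techniques

The lower bounds use the polynomial method, in the spirit of [BBC+01]. Along a line of vectors $\Psi(t)$, the rejection amplitude of an $N$-copy test is a polynomial of degree at most $N$ in $t$. If the line meets the property in more than $N$ points, a one-sided test accepts the whole line. We construct a line that contains exponentially many MPS, each in its own ordering, as well as a state far from every TTNS.

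The construction has two distinguished sites $a$ and $b$, and every tree has an edge separating them. Across exponentially many of the cuts between $a$ and $b$, the Schmidt rank of $\Psi(t)$ drops to $r$ when $t$ equals a subset sum determined by the cut. Encoding subset sums in vanishing minors is familiar from NP-hardness proofs [Kha95]. Here the minors must all come from a single tensor, and at one value of $t$ every cut between $a$ and $b$ must be far from rank $r$. To reach constant distance we take tensor powers, following [SW22, LL24], with an extra argument for trees that mix the factors.

For the two-sided test we combine the fixed-tree tests as in the quantum OR bound [HLM17]. This requires each of them to err with probability about $n^{-n}$, and plain repetition would cost a factor $n\log n$. We avoid this loss by proving a dimension-independent error exponent for the fixed-tree test. Related bounds for $r=1$ appear in [BHN26].

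The upper bound in Theorem 1.3 rests on showing that Schmidt rank greater than $r$ is always witnessed by at most $2r$ sites. This is akin to rank concentration in polynomial identity testing [ASS13].

### 1.3 Open questions

Our lower bounds are superpolynomial in $n$ only when $r=\omega(\log n)$. Is there a one-sided test using $\mathrm{poly}(n/\varepsilon)$ copies for each fixed $r$? Theorem 1.3 gives equations of polynomial degree, but no useful bound on the rejection probability.

At small constant distance and $r=\Theta(n)$, our bounds leave a gap between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. We also leave open the case of MPS in an unknown ordering when every site is a qubit. Finally, we make no claim that the two-sided test is computationally efficient.

## 2 Preliminaries

### 2.1 Notation

A nonzero vector is identified with the state obtained by normalizing it. A *cut* is a bipartition of the sites into nonempty sets $S$ and $[n]\setminus S$. The *flattening* of a vector across the cut is its coefficient matrix, with rows indexed by a basis on $S$ and columns by a basis on the complement. Its rank is the Schmidt rank $\mathrm{SR}_S$. Contracting with a functional that is a product across the cut cannot increase this rank.

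For a unit vector $\psi$, let $\tau_S(\psi)$ be the sum of its squared Schmidt coefficients other than the $r$ largest. The Eckart–Young theorem gives
$$\max\{|\langle\phi|\psi\rangle|^2:\ \|\phi\|=1,\ \mathrm{SR}_S(\phi)\le r\}=1-\tau_S(\psi).\tag{1}$$
The squared trace distance between unit vectors is $1-|\langle\phi|\psi\rangle|^2$.

### 2.2 Property testing of pure states

An $N$-copy test is an operator $0\preceq P\preceq \mathbb 1$, which accepts $\psi$ with probability $\langle\psi^{\otimes N}|P|\psi^{\otimes N}\rangle$. A test at distance $\varepsilon$ must accept each $\varepsilon$-far state with probability at most $1/3$. We use three known facts.

**Fact 2.1** ([LL24, Lemma 2.1]). *The projector $\Pi$ onto $\mathrm{span}\{\phi^{\otimes N}:\phi\in\mathcal P\}$ accepts every state of the property $\mathcal P$ with certainty. Every test $P$ that does so satisfies $P\succeq\Pi$.*

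**Fact 2.2** ([OW15], [LL24, Theorem 2.4]). *For each cut $S$ and $\delta>0$, there is a test on $O(r^2/\delta)$ copies that always accepts if $\mathrm{SR}_S(\psi)\le r$, and rejects with probability at least $2/3$ if $\tau_S(\psi)\ge\delta$.*

**Fact 2.3** ([LL24, Corollary 3.3]). *If $\psi$ is $\varepsilon$-far from $\mathsf{TTNS}(G,r)$, then some edge of $G$ defines a cut $S$ with $\tau_S(\psi)\ge\varepsilon^2/(2(n-1))$.*

## 3 Tests for TTNS on an unknown tree

In this section we prove the upper bounds in Theorems 1.1 and 1.2.

*Proof of Theorem 1.1(1).* For each of the fewer than $2^{n-1}$ cuts, run the test of Fact 2.2 on $n$ fresh batches of copies, with $\delta=\varepsilon^2/(2n)$. Mark the cut if some run rejects. Accept if some tree in $\mathcal G$ has no marked cut among its edges.

States in the property are always accepted. Except with probability $2^{n-1}3^{-n}\le1/3$, every cut with $\tau_S\ge\delta$ is marked. In that event an $\varepsilon$-far state is rejected, by Fact 2.3. ∎

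Let $\Pi_G$ be the projector of Fact 2.1 for $\mathsf{TTNS}(G,r)$. The two-sided test relies on the following bound, whose proof is deferred to Appendix A.

**Lemma 3.1** (Error exponent for a fixed tree). *Let $\Gamma_N:=e^{4r^2}\binom{N+5r^2}{N}$. If $\psi$ is $\varepsilon$-far from $\mathsf{TTNS}(G,r)$, then*
$$\|\Pi_G\psi^{\otimes N}\|^2\le\Gamma_N^{\,n-1}(1-\varepsilon^2/2)^N.$$

*Proof of the upper bound in Theorem 1.2.* Let $H=\sum_{G\in\mathcal G}\Pi_G$. The test is the spectral projector $P$ of $H$ onto eigenvalues at least $\theta$.

Suppose $\psi\in\mathsf{TTNS}(G,r)$ with $G\in\mathcal G$, and put $w=(\mathbb 1-P)\psi^{\otimes N}$. Since $\Pi_G$ fixes $\psi^{\otimes N}$,
$$\|w\|^2=\langle w|\Pi_G|\psi^{\otimes N}\rangle\le\|\Pi_Gw\|\le\langle w|H|w\rangle^{1/2}\le\sqrt\theta\,\|w\|.$$
Hence the rejection probability $\|w\|^2$ is at most $\theta$.

Now suppose $\psi$ is $\varepsilon$-far. We have $P\preceq H/\theta$ and $|\mathcal G|\le n^{n-2}$, so the acceptance probability is at most $(n\Gamma_N)^ne^{-N\varepsilon^2/2}/\theta$. Since $\log\Gamma_N=O(r^2\log(2+N/r^2))$, we have $(n\Gamma_N)^n\le e^{N\varepsilon^2/4}$ once $N$ exceeds a constant times $nr^2\log(n/\varepsilon)/\varepsilon^2$. If also $N\ge4\log(3/\theta)/\varepsilon^2$, the acceptance probability is at most $1/3$. ∎

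## 4 Lower bounds for testing TTNS on an unknown tree

### 4.1 Hard instance

Fix integers $k,m\ge1$ and a real $\eta\in(0,1]$. Put
$$r_0:=2+m(k+2^{k+1}).$$
Assume $r\ge r_0+2$, and write $r=qr_0+r'+2$ with $q\ge1$ and $0\le r'<r_0$. Then $qm\le r=O_k(qm)$.

The sites are two *hubs* $a,b$ and a set $U$ of $2km$ qubits, partitioned into $m$ *blocks* of size $2k$. Each $T\subseteq U$ defines a cut with sides $\{a\}\cup T$ and $\{b\}\cup\overline T$, where $\overline T=U\setminus T$. A block $B$ is *balanced* for $T$ if $|T\cap B|=k$, and $T$ is *balanced* if every block is. There are $\binom{2k}{k}^m$ balanced sets.

**The subset sums.** Define a symmetric $U\times U$ matrix $X$ as follows. Identify each block with $[2k]$, set $X_{ij}=\kappa/(i+j)$ for distinct $i,j$ in the same block, and set all other entries to zero. For each $k$-subset $I$ of a block $B$, the submatrix $X[I,B\setminus I]$ is a multiple of a Cauchy matrix, so it is invertible. Let $\kappa=\kappa(k)$ be the least positive constant for which all these submatrices have all singular values at least $1$.

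For vectors $\alpha,\beta\in\mathbb R^U$ of norm at most $1$ and balanced $T$, define
$$t_T:=\beta_{\overline T}^{\mathsf T}\,X[T,\overline T]^{-1}\alpha_T\in[-1,1].$$
We choose $\alpha,\beta$ so that these numbers are all distinct. This is possible because, for generic $\beta$, none of the rows $\beta_{\overline T}^{\mathsf T}X[T,\overline T]^{-1}$ has a zero entry. Then $t_T$ is a linear form in $\alpha$ with support exactly $T$, and distinct linear forms take distinct values at a generic $\alpha$.

For $k=1$ we make an explicit choice. The nonzero entries of $X$ then equal $1$. If the $j$th block is $\{i,i'\}$, set $\alpha_i=\beta_{i'}=2^{-j/2}$ and $\alpha_{i'}=\beta_i=0$. The $t_T$ are then all the multiples of $2^{-m}$ in $[0,1)$.

**The line of states.** Write $|x,y,I\rangle$ for the basis vector with label $x$ at $a$, label $y$ at $b$, and ones exactly on the qubits in $I\subseteq U$. We use the orthonormal hub labels $0,1,2$, a label $B$ for each block, and a label $(B,I)$ for each $I\subseteq B$. Define
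$$\begin{aligned}
\mathrm{Core}(t):={}&\eta^2t\,|0,0,\emptyset\rangle+\eta\sum_{i\in U}\big(\alpha_i|1,0,\{i\}\rangle+\beta_i|0,1,\{i\}\rangle\big)\\
&+\sum_{\{i,j\}\subseteq U}X_{ij}|1,1,\{i,j\}\rangle+|1,2,\emptyset\rangle+|2,1,\emptyset\rangle,\\
\mathrm{Pen}:={}&\sum_B\sum_{I\subseteq B}\big(|B,(B,I),I\rangle+|(B,I),B,I\rangle\big).
\end{aligned}$$
The core produces the subset sums, and the second vector penalizes unbalanced cuts. Take $q$ versions of these vectors, on the same qubits but with disjoint sets of hub labels. With further new labels $e_1,\dots,e_{r'},f,f'$, put
$$\Psi(t):=\sum_{x=1}^q\big(\mathrm{Core}^{(x)}(t)+\mathrm{Pen}^{(x)}\big)+\sum_{y=1}^{r'}|e_y,e_y,\emptyset\rangle+\sqrt r\,\big(|f,f,\emptyset\rangle+|f',f',U\rangle\big).\tag{2}$$
The hubs have dimension $O_k(r)$, and
$$2r\le\|\Psi(t)\|^2\le O_k(r)\qquad\text{for }|t|\le2.\tag{3}$$

In the flattening for $T$, the term $|x,y,I\rangle$ lies in row $(x,I\cap T)$ and column $(y,I\cap\overline T)$. The summands in (2) use disjoint labels at both hubs, so the flattening of $\Psi(t)$ is the direct sum of their flattenings.

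The flattening of $\mathrm{Pen}$ is itself a direct sum, with two pieces for each block $B$. If $|T\cap B|=j$, the first piece consists of $2^j$ nonzero $0/1$ rows with disjoint supports. The second consists of $2^{2k-j}$ such columns. So $B$ contributes exactly $2^j+2^{2k-j}$ nonzero singular values, all at least $1$. Moreover,
$$2^j+2^{2k-j}\ \begin{cases}=2^{k+1}&\text{if }j=k,\\ \ge2^{k+1}+2^{k-1}\ge2^{k+1}+k&\text{if }j\ne k.\end{cases}\tag{4}$$

We first show that the line contains many matrix product states.

**Lemma 4.1.** *For every balanced $T$, the vector $\Psi(t_T)$ is an MPS of bond dimension at most $r$ in any ordering of the form $T,a,b,\overline T$.*

*Proof.* Consider first the cut between $a$ and $b$. Delete row $(1,\emptyset)$ and column $(1,\emptyset)$ from the flattening of $\mathrm{Core}(t)$, which lowers the rank by at most $2$. This removes

- the last two terms of the core,
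- the terms $X_{ij}$ with $i,j$ on the same side, and
- the terms $\alpha_i$ with $i\in\overline T$ and $\beta_i$ with $i\in T$.

The remaining entries lie in rows $(0,\emptyset)$ and $(1,\{i\})$ for $i\in T$, and in columns $(0,\emptyset)$ and $(1,\{j\})$ for $j\in\overline T$. They form the matrix
$$\begin{pmatrix}\eta^2t&\eta\beta_{\overline T}^{\mathsf T}\\ \eta\alpha_T&X[T,\overline T]\end{pmatrix}.$$
Its Schur complement is $\eta^2(t-t_T)$, so its rank at $t=t_T$ is $km$. By (4), $\mathrm{Core}(t_T)+\mathrm{Pen}$ has Schmidt rank at most $r_0$. Hence $\Psi(t_T)$ has Schmidt rank at most $qr_0+r'+2=r$.

Every other cut of the ordering has a side $J$ contained in $T$ or in $\overline T$, so $J$ meets each block in at most $k$ qubits. Each set $I$ occurring in (2) is either $U$ or a subset of one block. Thus $I\cap J$ takes at most $2+m(2^k-1)\le r$ values, which bounds the Schmidt rank. ∎

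Next we show that the point $t=2$ is far from every TTNS.

**Lemma 4.2.** *There is a $c_k\in(0,1]$, depending only on $k$, such that $\psi:=\Psi(2)/\|\Psi(2)\|$ has the following properties.*

1. *Across every cut $S$ separating $a$ from $b$, we have $\tau_S(\psi)\ge c_k\eta^4/m$.*
2. *Across every such cut, at least $r$ squared Schmidt coefficients are at least $c_k/r$.*
3. *Across every cut, at least two squared Schmidt coefficients are at least $c_k$.*

*Proof.* Fix any $T\subseteq U$. Suppose it has $m'$ balanced blocks, with union $U'$. In the flattening of $\mathrm{Core}(2)$, select

- the rows $(1,\emptyset),(2,\emptyset),(0,\emptyset)$ and $(1,\{i\})$ for $i\in U'\cap T$, and
- the columns $(2,\emptyset),(1,\emptyset),(0,\emptyset)$ and $(1,\{j\})$ for $j\in U'\setminus T$.

Let $X',\alpha',\beta'$ be the corresponding restrictions of $X,\alpha,\beta$, and put $t'=\beta'^{\mathsf T}X'^{-1}\alpha'$. The selected submatrix is $\mathbb 1_2\oplus M$, where
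$$M=\begin{pmatrix}2\eta^2&\eta\beta'^{\mathsf T}\\ \eta\alpha'&X'\end{pmatrix}=\begin{pmatrix}1&\eta\beta'^{\mathsf T}X'^{-1}\\0&\mathbb 1\end{pmatrix}\begin{pmatrix}\eta^2(2-t')&0\\0&X'\end{pmatrix}\begin{pmatrix}1&0\\ \eta X'^{-1}\alpha'&\mathbb 1\end{pmatrix}.$$
If $m'=0$, this reads $M=(2\eta^2)$. Since $\|X'^{-1}\|\le1$, we have $|t'|\le1$, and the two outer factors have inverses of norm at most $2$. So every singular value of $M$ is at least $\eta^2/4$.

Passing to a submatrix cannot increase singular values. The submatrix $\mathbb 1_2\oplus X'$ therefore shows that the core has $2+km'$ singular values at least $1$. The submatrix $\mathbb 1_2\oplus M$ shows that it has $3+km'$ singular values at least $\eta^2/4$. By (4), the penalty adds at least $m2^{k+1}+k(m-m')$ singular values that are at least $1$.

Summing over (2), we find that $\Psi(2)$ has $r$ singular values at least $1$, and $r+q$ singular values at least $\eta^2/4$. Items 1 and 2 follow from (3) and $r=O_k(qm)$.

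For item 3, let $J$ be the side of the cut that does not contain $a$. The labels $f$ and $f'$ at $a$ each occur in just one term of (2). So the reduced state on $J$ dominates $r\|\Psi(2)\|^{-2}(|x\rangle\langle x|+|x'\rangle\langle x'|)$, where $x,x'$ are the restrictions to $J$ of these two basis vectors. They differ at every site and are therefore orthogonal. The claim follows from (3). ∎

### 4.2 Interpolation along a line

The next lemma makes the root-counting argument quantitative.

**Lemma 4.3.** *Let $x\perp y$ be vectors with $\|x\|=1$, and let $t_1,\dots,t_K\in[-1,1]$ be distinct. Let $R(t)$ be the probability that a given $N$-copy test rejects the state $x+ty$. Suppose that $R(t_j)\le\theta$ for all $j$, and that $N\|y\|^2\le K/200$.*

1. *If $\theta=0$, then $\sqrt{R(2)}\le2^{1-K}$.*
2. *If $t_j=(j-1)/K$ for all $j$, then $\sqrt{R(2)}\le2^{1-K}+11^K\sqrt\theta$.*

*Proof.* Let $P$ be the test, and consider the vector-valued polynomial $p(z)=(\mathbb 1-P)^{1/2}(x+zy)^{\otimes N}$. It satisfies
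$$\|p(z)\|=\sqrt{R(z)}\,(1+|z|^2\|y\|^2)^{N/2}.$$
Let $w(z)=\prod_j(z-t_j)$, and let $L_j$ be the Lagrange basis polynomials of the nodes. Hermite's interpolation formula, which follows from the residue theorem, gives
$$p(2)=\sum_jL_j(2)\,p(t_j)+\frac1{2\pi i}\oint_{|z|=10}\frac{w(2)}{w(z)}\,\frac{p(z)}{z-2}\,dz.$$
On the contour, $|w(2)/w(z)|\le3^{-K}$ and $\|p(z)\|\le e^{50N\|y\|^2}\le e^{K/4}$. The integral term therefore has norm at most $\frac54(e^{1/4}/3)^K\le2^{1-K}$. Since $\sqrt{R(2)}\le\|p(2)\|$, this proves item 1.

For item 2, we have $\|p(t_j)\|\le\sqrt\theta\,e^{K/400}$ and
$$\sum_j|L_j(2)|\le\sum_{j=0}^{K-1}\frac{(2K)^{K-1}}{j!\,(K-1-j)!}=\frac{(4K)^{K-1}}{(K-1)!}\le(4e)^K.$$
Finally, $4e\cdot e^{1/400}<11$. ∎

Given $0<\delta\le c_k/m$, we choose $\eta$ so that $\eta^4=\delta m/c_k$, and call the result the instance *with parameter $\delta$*. By Lemma 4.2, $\tau_S(\psi)\ge\delta$ for every cut separating the hubs. Every tree has an edge separating them, so by (1), $\psi$ is $\sqrt\delta$-far from $\mathsf{TTNS}(G,r)$ for every $G$.

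We apply Lemma 4.3 with $x=\Psi(0)/\|\Psi(0)\|$ and $y=(\Psi(1)-\Psi(0))/\|\Psi(0)\|$. These vectors are orthogonal, and $\|y\|^2\le q\eta^4/r\le\delta/c_k$. The hypothesis on $N$ therefore holds whenever
$$N\le\frac{c_kK}{200\,\delta}.\tag{5}$$
If an instance uses fewer than $n$ sites, we add idle qubits in the state $|0\rangle$ and place them at the end of each ordering. They do not affect any Schmidt coefficients.

### 4.3 Proof of the lower bounds at small distance

*Proof of Theorem 1.1(2).* Choose $k$ so that $\nu:=\binom{2k}{k}^{1/(2k)}>2-\gamma$. Let $m=\lfloor(n-2)/(2k)\rfloor$ and $\delta=\varepsilon^2$. For large $C$, the hypotheses give $m\ge1$, $r\ge r_0+2$ and $\delta\le c_k/m$.

By Lemma 4.1, the line meets the property in $K=\nu^{2km}\ge\nu^{n-2k-1}$ distinct points. If (5) holds, Lemma 4.3(1) shows that a one-sided test rejects the $\varepsilon$-far state $\psi$ with probability at most $4^{1-K}\le1/4$. A valid test must therefore use $N>c_kK/(200\varepsilon^2)$ copies. This is at least $(2-\gamma)^n/\varepsilon^2$ when $n$ is large. ∎

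*Proof of the lower bound in Theorem 1.2.* Take $k=1$, $m=\lfloor n/2\rfloor-1$ and $\delta=\varepsilon^2$. Let $K$ be the largest power of two with $K\le2^m$ and $11^K\sqrt\theta\le1/4$. For large $C$ the instance exists, $K\ge4$, and $K=\Theta(\min\{2^{n/2},\log(1/\theta)\})$.

The points $0,1/K,\dots,(K-1)/K$ are among the $t_T$. If (5) holds, Lemma 4.3(2) bounds the probability of rejecting $\psi$ by $(1/8+1/4)^2<2/3$. Hence $N=\Omega(K/\varepsilon^2)$. ∎

### 4.4 Proof of the lower bound at constant distance

We amplify the distance by placing independent instances on disjoint groups of sites. The following lemma plays the role of [LL24, Lemma 4.1], but the tree is now arbitrary.

**Lemma 4.4.** *Let $\psi$ be the instance with $k=1$ and parameter $\delta$. Place $g$ copies of it on disjoint groups of sites, and add any number of idle qubits. For every tree $G$, the squared overlap of the resulting state with any state of $\mathsf{TTNS}(G,r)$ is at most*
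$$\max\{1-c_1^2,\ (1-\delta)^g\}.$$

*Proof.* For each $h\in[g]$, choose an edge of $G$ that separates the hubs of group $h$, and let $S_h$ be its cut.

*Case i) Some $S_h$ also splits another group.* The squared Schmidt coefficients across $S_h$ form a product $p\otimes p'\otimes p''$ of probability vectors. Here $p$ comes from group $h$, $p'$ from the other split group, and $p''$ from the remaining sites. By items 2 and 3 of Lemma 4.2, $p\otimes p'$ has $2r$ entries that are at least $c_1^2/r$. Its $r$ largest entries therefore sum to at most $1-c_1^2$. Tensoring with $p''$ cannot increase this sum, and (1) gives the claim.

*Case ii) Each $S_h$ splits only group $h$.* Contract the idle qubits with $\langle0|$. We prove the following by induction on $h$: if a vector $\phi$ on the first $h$ groups has Schmidt rank at most $r$ across the restrictions of $S_1,\dots,S_h$, then
$$|\langle\psi^{\otimes h}|\phi\rangle|^2\le(1-\delta)^h\|\phi\|^2.$$
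The case $h=0$ is trivial. For the inductive step, let $\chi=(\langle\psi^{\otimes(h-1)}|\otimes\mathbb 1)\phi$, a vector on group $h$. The functional being applied is a product across $S_h$, so $\chi$ has Schmidt rank at most $r$ across $S_h$. By (1), $|\langle\psi|\chi\rangle|^2\le(1-\delta)\|\chi\|^2$.

Now let $z$ range over a product basis of group $h$, and put $\phi_z=(\mathbb 1\otimes\langle z|)\phi$. Each $\phi_z$ satisfies the induction hypothesis. Hence
$$\|\chi\|^2=\sum_z|\langle\psi^{\otimes(h-1)}|\phi_z\rangle|^2\le(1-\delta)^{h-1}\sum_z\|\phi_z\|^2=(1-\delta)^{h-1}\|\phi\|^2.\qquad∎$$

*Proof of Theorem 1.1(3).* Let $\mu=\min\{n,r,\sqrt n/\varepsilon\}$, so that $\mu\ge1/c$. Take
$$k=1,\qquad m=\lceil c\mu\rceil\le2c\mu,\qquad g=\lceil2\varepsilon^2m/c_1\rceil,\qquad\delta=2\varepsilon^2/g\le c_1/m.$$
For sufficiently small $c$, we have $g\le m$ and $r_0+2=5m+4\le r$. The $g$ groups also fit on $n$ sites, because
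$$g(2m+2)\le4m+8\varepsilon^2m^2/c_1\le(8c+32c^2/c_1)\,n\le n.$$
For small $c$ we further have $\varepsilon\le c_1$ and $(1-\delta)^g\le e^{-2\varepsilon^2}\le1-\varepsilon^2$. So the state of Lemma 4.4 is $\varepsilon$-far from the property.

Let $K=2^m$ and suppose (5) holds. Let $\Pi$ project onto $W=\mathrm{span}\{\Psi(t_T)^{\otimes N}:T\text{ balanced}\}$. Lemma 4.3(1), applied to the test $\Pi$, gives $\|\Pi\psi^{\otimes N}\|^2\ge1-4^{1-K}$.

Every product $\Psi(t_{T_1})\otimes\dots\otimes\Psi(t_{T_g})$ is an MPS of bond dimension at most $r$, as one sees by concatenating the orderings. The $N$th tensor powers of these products span $W^{\otimes g}$. By Fact 2.1, any one-sided test accepts the far state with probability at least
$$(1-4^{1-K})^g\ge1-m\,4^{1-2^m}\ge3/4.$$
A valid test must therefore use $N>c_12^m/(200\delta)\ge c_12^{c\mu}/(400\varepsilon^2)$ copies. ∎

## 5 Tests that reject with positive probability

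In this section we prove Theorem 1.3. The upper bound relies on the following lemma.

**Lemma 5.1.** *Suppose $\mathrm{SR}_S(\psi)>r$. Then there are sets $A\subseteq S$ and $A'\subseteq[n]\setminus S$, each of size at most $r$, such that contracting all other sites with suitable single-site functionals leaves a vector of Schmidt rank greater than $r$ between $A$ and $A'$.*

*Proof.* Let $w=(w_v)_{v\in S}$ be a tuple of single-site functionals. For $A\subseteq S$, let $W_A(w)\subseteq\bigotimes_{v\notin S}\mathcal H_v$ be the span of the contractions of $\psi$ with all product functionals on $S$ that agree with $w$ outside $A$. Put $d(A)=\max_w\dim W_A(w)$. Then $d(\emptyset)=1$ and $d(S)=\mathrm{SR}_S(\psi)$. Also $W_A(w)\subseteq W_{A\cup\{v\}}(w)$, and the larger space does not depend on $w_v$.

Suppose that $d(A\cup\{v\})=d(A)$ for every $v\in S$. The maximum defining $d(A)$ is attained on an open set, which contains a product of open balls. On this product, $W_A(w)=W_{A\cup\{v\}}(w)$ for every $v$. So $W_A(w)$ is unchanged when a single coordinate of $w$ varies, and is therefore constant on the product. The product functionals from these balls span all functionals on $S$. It follows that $d(A)=d(S)>r$.

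Consequently, as long as $d(A)\le r$, some site can be added to $A$ so that $d(A)$ increases. After at most $r$ steps we have $d(A)>r$, and we contract $S\setminus A$ with a maximizing $w$. Applying the same argument to the other side of the resulting vector gives $A'$. ∎

*Proof of Theorem 1.3.* For the lower bound, use the hard instance with $k=1$, $\eta=1$, and $m$ equal to the exponent in the statement. If $N<2^m$ and $P$ has one-sided error, the polynomial $(\mathbb 1-P)^{1/2}\Psi(t)^{\otimes N}$ has degree at most $N$ and has $2^m$ roots. It vanishes identically, so $\Psi(2)$ is never rejected.

For the upper bound, let $\psi$ lie outside the property. Each cut with $\mathrm{SR}_S(\psi)>r$ yields a pair $(A,A')$ by Lemma 5.1, and there are at most $(n+1)^{2r}$ possible pairs. For each pair that arises, fix one contraction and one minor of order $r+1$ that is nonzero at $\psi$. This minor is a homogeneous polynomial of degree $r+1$ in the state. It vanishes on every state with Schmidt rank at most $r$ across some cut separating $A$ from $A'$.

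Every $G\in\mathcal G$ has an edge across which $\psi$ has Schmidt rank greater than $r$. So the product of the chosen minors vanishes on $\mathsf{TTNS}(\mathcal G,r)$ but not at $\psi$. It has at most $\min\{2^{n-1},(n+1)^{2r}\}$ factors. Multiplying by a power of $\langle\psi|\cdot\rangle$ raises its degree to the claimed bound $N$. The result is a linear functional on $N$ copies that annihilates the span in Fact 2.1 but not $\psi^{\otimes N}$. The projector onto that span thus rejects $\psi$ with positive probability. ∎

## Appendix A. Deferred proof of the error exponent

We use standard facts from Schur–Weyl duality (see [OW15] and [LL24, Section 2]). Write
$$(\mathbb C^d)^{\otimes j}\cong\bigoplus_{\lambda\vdash j}\mathcal P_\lambda\otimes\mathcal Q_\lambda(\mathbb C^d),$$
with projectors $P_\lambda$ onto the summands. Let $\Pi_{\le r}$ be the sum of the $P_\lambda$ over partitions of length $\ell(\lambda)\le r$.

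- Applied to one side of a cut, $\Pi_{\le r}$ fixes $\phi^{\otimes j}$ whenever $\phi$ has Schmidt rank at most $r$.
- For $\sigma\succeq0$, we have $\mathrm{Tr}(P_\lambda\sigma^{\otimes j})=\dim\mathcal P_\lambda\cdot s_\lambda(\mathrm{spec}\,\sigma)$, where $s_\lambda$ is the Schur polynomial.
- If $\ell(\lambda)\le r$, then $\dim\mathcal P_\lambda\le r^j$ and $\dim\mathcal Q_\lambda(\mathbb C^d)\le\binom{j+dr-1}{j}$. The second bound holds because $\mathcal Q_\lambda(\mathbb C^d)\otimes\mathcal Q_\lambda(\mathbb C^r)$ occurs in the $j$th symmetric power of $\mathbb C^d\otimes\mathbb C^r$.
- The Cauchy identity states that $\sum_\lambda s_\lambda(x)s_\lambda(y)=\prod_{i,l}(1-x_iy_l)^{-1}$ when all $|x_iy_l|<1$.

*Proof of Lemma 3.1.* Let $\mathcal C(G)$ be the closed cone of vectors with Schmidt rank at most $r$ across each edge of $G$. It is preserved by all single-site operators. Let $\Delta_G(\chi)$ be the squared Euclidean distance from $\chi$ to $\mathcal C(G)$. For unit vectors this equals the squared trace distance to $\mathsf{TTNS}(G,r)$. We prove by induction on $n$ that, for every vector $\chi$ and every $N\ge0$,
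$$\|\Pi_G\chi^{\otimes N}\|^2\le\Gamma_N^{\,n-1}\big(\|\chi\|^2-\Delta_G(\chi)/2\big)^N.\tag{6}$$

The case $n=1$ is immediate. For $n\ge2$, let $v$ be a leaf of $G$, and form $G'$ by merging $v$ and its neighbour into one site. If $\dim\mathcal H_v\le r$, then $\mathcal C(G)=\mathcal C(G')$ and we are done.

Otherwise, let $p_1\ge p_2\ge\cdots$ be the eigenvalues of the reduced operator of $\chi$ at $v$, and put $\tau=\sum_{i>r}p_i$. Let $E\subseteq\mathcal H_v$ be spanned by the first $d=\min\{5r,\dim\mathcal H_v\}$ eigenvectors, and let $F=E^\perp$. Write $\chi=\chi_E+\chi_F$ accordingly.

**Splitting the copies.** Let $\Pi^E_j$ project onto the span of the $j$th tensor powers of those vectors in $\mathcal C(G)$ that are supported in $E$ at $v$. Define $\Pi_j^F$ in the same way. For $\phi\in\mathcal C(G)$, both $\phi_E$ and $\phi_F$ lie in $\mathcal C(G)$. Expanding $(\phi_E+\phi_F)^{\otimes N}$ shows that the image of $\Pi_G$ lies in the sum, over $I\subseteq[N]$, of the images of $\Pi^F_{|I|}\otimes\Pi^E_{N-|I|}$, where the first factor acts on the copies in $I$. These images are mutually orthogonal. Hence
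$$\|\Pi_G\chi^{\otimes N}\|^2\le\sum_{j=0}^N\binom Nj\,\|\Pi^F_j\chi_F^{\otimes j}\|^2\,\|\Pi^E_{N-j}\chi_E^{\otimes(N-j)}\|^2.\tag{7}$$

**The small eigenvalues.** We claim that
$$\|\Pi_j^F\chi_F^{\otimes j}\|^2\le e^{4r^2}(\tau/2)^j.\tag{8}$$
This is trivial if $\chi_F=0$. Otherwise $d=5r$ and $\tau>0$. The numbers $x_i=p_i/\tau$, for $i>5r$, satisfy $x_i\le1/(4r)$ and $\sum_ix_i\le1$.

Apply the Cauchy identity with $y=(2r,\dots,2r)\in\mathbb R^r$. For $\lambda\vdash j$ with $\ell(\lambda)\le r$, we have $s_\lambda(y)\ge(2r)^j$. Using $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$, we obtain
$$(2r)^j\sum_{\lambda\vdash j,\ \ell(\lambda)\le r}s_\lambda(x)\le\prod_i(1-2rx_i)^{-r}\le e^{4r^2}.$$
Now $\Pi_j^F\preceq\Pi_{\le r}$, with $\Pi_{\le r}$ acting at $v$. So the left side of (8) is at most $\tau^jr^j\sum_{\lambda\vdash j,\ \ell(\lambda)\le r}s_\lambda(x)$, which proves the claim.

**The large eigenvalues.** Let $Z$ be the projector onto a Haar-random $r$-dimensional subspace of $E$. By Schur's lemma, on $E^{\otimes j}$ and for $j\le N$,
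$$\mathbb E\,Z^{\otimes j}=\sum_{\ell(\lambda)\le r}\frac{\dim\mathcal Q_\lambda(\mathbb C^r)}{\dim\mathcal Q_\lambda(\mathbb C^d)}\,P_\lambda\succeq\binom{N+5r^2}{N}^{-1}\Pi_{\le r}.$$
The image of $\Pi_j^E$ lies in the image of this $\Pi_{\le r}$, and also in the image of the $j$-copy projector $\Pi_{G'}$. Therefore
$$\Pi_j^E\preceq\binom{N+5r^2}{N}\,\mathbb E\,\Pi_{G'}Z^{\otimes j}\Pi_{G'}.$$
The projector $Z^{\otimes j}$ preserves the image of $\Pi_{G'}$, so the two commute. Since $Z\chi_E=Z\chi$, we get
$$\|\Pi_j^E\chi_E^{\otimes j}\|^2\le\binom{N+5r^2}{N}\,\mathbb E\,\|\Pi_{G'}(Z\chi)^{\otimes j}\|^2.\tag{9}$$

Fix $Z$ and put $u=\|\chi\|^2-\|Z\chi\|^2$. Since $Z$ has rank $r$, we have $u\ge\tau$. Let $\phi\in\mathcal C(G')$ be closest to $Z\chi$. Then $Z\phi\in\mathcal C(G)$, so
$$\Delta_G(\chi)\le\|\chi-Z\phi\|^2=u+\|Z\chi-Z\phi\|^2\le u+\Delta_{G'}(Z\chi).$$
It follows that
$$0\le\|Z\chi\|^2-\tfrac12\Delta_{G'}(Z\chi)\le\|\chi\|^2-\tfrac12\Delta_G(\chi)-\tfrac12\tau=:\Lambda.$$
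By the induction hypothesis, the right side of (9) is at most $\binom{N+5r^2}{N}\Gamma_N^{\,n-2}\Lambda^j$. Substituting this bound and (8) into (7) gives
$$\|\Pi_G\chi^{\otimes N}\|^2\le\Gamma_N^{\,n-1}(\Lambda+\tau/2)^N,$$
which is (6). ∎

## References

[ASS13] M. Agrawal, C. Saha and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. STOC 2013.

[BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48 (2001).

[BGW24] A. Bouland, T. Giurgica-Tiron and J. Wright. The state hidden subgroup problem and an efficient algorithm for locating unentanglement. arXiv:2410.12706.

[BHN26] Z. Bao, J. Helsen and T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.

[CMS26] M. C. Caro, N. McHugh and S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.

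[Coh26] O. I. Cohen. Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807.

[HLM17] A. W. Harrow, C. Y.-Y. Lin and A. Montanaro. Sequential measurements, disturbance and property testing. SODA 2017.

[HPSS26] S. Hoşten, N. Chakrabarty Paul, O. T. P. Schmidt and D. Skurt. Equations of tree tensor network varieties. arXiv:2608.19071.

[JM24] B. D. M. Jones and A. Montanaro. Testing multipartite productness is easier than testing bipartite productness. arXiv:2406.16827.

[Kha95] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *J. Complexity* 11 (1995).

[LL24] B. Lovitz and A. Lowe. Nearly tight bounds for testing tree tensor network states. arXiv:2410.21417.

[OW15] R. O'Donnell and J. Wright. Quantum spectrum testing. STOC 2015.

[SW22] M. Soleimanifar and J. Wright. Testing matrix product states. SODA 2022.

[TP26] TenParse: Learning-guided structure search for tree tensor networks. arXiv:2612.31788.

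[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
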